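# Information entropies of the coupled linear Langevin model without the mean-field approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

The Tsallis and Fisher entropies of $N$ globally coupled linear Langevin units with additive and multiplicative white noise have been calculated from a factorized, mean-field distribution. We study them for the true $N$-unit distribution $p_N$, assuming a positive coupling and a stable ensemble mean. For every $q>1$ and every bounded input, we prove that $(\int p_N^q)^{1/N}\to\int\rho_0^q$, where $\rho_0$ is the centered $q_*$-Gaussian of a unit that receives no input. For a constant nonzero input, the mean-field value of $\int p_N^q$ is therefore wrong by a factor exponential in $N$, although ordinary mean-field theory gives the correct Shannon entropy per unit. The cause is a rare state in which one unit grows to a size of order $N$ and cancels the input to all the others. The two regimes are separated by a first-order transition at $q-1\sim\zeta_c\ln N/N$, with an explicit $\zeta_c$. We also show that the stationary Fisher information on a constant input is $N^{1+o(1)}$ for $q_*\le5/3$, and is smaller by a power of $N$ for $q_*>5/3$. In the latter case we bound its exponent but do not determine it.

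## 1 INTRODUCTION

A basic question in nonextensive statistical mechanics is how information measures depend on the number $N$ of interacting elements. The Tsallis entropy [1] of a density $p$ is
$$
S_q=\frac{1-c_q}{q-1},\qquad c_q=\int p(x)^q\,dx. \tag{1}
$$
Since $c_q$ typically varies exponentially with $N$, it is convenient to use the equivalent Rényi entropy
$$
R_q(p)=\frac{\ln c_q}{1-q}=-q'\ln\|p\|_q,\qquad q'=\frac q{q-1}. \tag{2}
$$
It is nonincreasing in $q$, and $R_1$ is the Boltzmann-Gibbs-Shannon entropy. The Fisher information on a parameter $I$ is
$$
g=\int p\,(\partial_I\ln p)^2\,dx. \tag{3}
$$
The generalized Fisher entropy of Ref. [2] is $qg$.

Multiplicative noise is a standard microscopic source of $q$-Gaussian distributions [3, 4]. Hasegawa [2] used an ensemble of coupled Langevin units with such noise to ask how $S_q$ and $g$ depend on the input, the coupling and $N$. He replaced the $N$-unit distribution by a product of self-consistent single-unit distributions, which gives $c_q^{(N)}=c_q^N$ and $g^{(N)}=Ng^{(1)}$. Within this approximation he found that an input raises the Tsallis entropy. Later papers treated correlated variability and further dynamical questions [5, 6].

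Related coupled models describe the distribution of wealth [7] and noise-induced transitions. For the latter, Muñoz, Colaiori and Castellano [8] argued that the mean field has anomalous finite-size fluctuations when the noise is strong. On the rigorous side, factorization has been justified under suitable assumptions for Shannon entropy and Fisher information [9]. For a fixed number of units it has been justified with sharp rates in relative entropy [10] and in Rényi divergence [11]. The last result requires log-Sobolev inequalities, which exclude power-law tails. None of these results determines $c_q^{(N)}$ or $g^{(N)}$ for the model of Ref. [2].

The purpose of this paper is to study these quantities without factorization. We treat the linear model with both noises present, a positive coupling and a stable mean. We find the thermodynamic limit of $R_q$ for every $q>1$ (Theorem 1). For a constant input we also find its transition to the Shannon value (Theorem 2) and the threshold at which $g^{(N)}$ becomes subextensive (Theorem 3). All three results arise because a few large units can screen the input from the rest of the ensemble.

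The paper is organized as follows. Section 2 describes the model, and states and proves the three theorems. Section 3 compares them with the mean-field and maximum-entropy methods. Section 4 gives our conclusion. Moment estimates are proved in the Appendix.

## 2 Coupled Langevin model

### 2.1 Adopted model

We consider the Stratonovich equations
$$
dx_i=[-\lambda x_i+J(\bar x-x_i)+I(t)]\,dt+\alpha x_i\circ dW_i+\beta\,dB_i,\qquad \bar x=\frac1N\sum_{j=1}^N x_j, \tag{4}
$$
where $W_i$ and $B_i$ are independent Brownian motions. Our $J$ is the $\hat J$ of Ref. [2] and is held fixed. The input $I(t)$ is deterministic, measurable and bounded. **Throughout we assume**
$$
\alpha,\beta,J>0,\qquad \gamma\equiv\lambda-\alpha^2/2>0. \tag{5}
$$
The last condition says that the mean is stable. We put
$$
a=\lambda+J,\quad a'=a-\frac{\alpha^2}2,\quad \kappa=\frac{2a}{\alpha^2}>1,\quad \sigma(x)=\sqrt{\alpha^2x^2+\beta^2}.
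$$
The Itô form of Eq. (4) is
$$
dx_i=(-a'x_i+u)\,dt+\sigma(x_i)\,d\tilde W_i,\qquad u=I+J\bar x, \tag{6}
$$
with independent Brownian motions $\tilde W_i$. We call $u$ the total input.

Let $\Phi(t,s)$ be the fundamental matrix of the homogeneous part of Eq. (4), and let
$$
\varphi_i(s)=\exp\{-as+\alpha[W_i(0)-W_i(-s)]\}.
$$
The entries of $\Phi$ are nonnegative, and $\Phi_{ii}(0,-s)\ge\varphi_i(s)$. With $\mathbf 1=(1,\dots,1)^T$, we have $E[\mathbf 1^T\Phi(t,s)]=e^{-\gamma(t-s)}\mathbf 1^T$. Hence
$$
X(t)=\int_{-\infty}^t\Phi(t,s)\,[I(s)\mathbf 1\,ds+\beta\,dB(s)] \tag{7}
$$
converges in $L^1$ and attracts all other solutions. We denote the density of $X=(x_1,\dots,x_N)$ by $p_N(\cdot,t)$. Given $W$, the vector $X(t)$ is Gaussian. For constant $I$, $p_N$ is the unique stationary density, and we write
$$
m=E[\bar x]=I/\gamma,\qquad u_*=I+Jm.
$$

We use $\langle x\rangle=(1+x^2)^{1/2}$ and $A(x)=N^{-1}\sum_i\langle x_i\rangle$. The letters $C$ and $c$ denote positive constants independent of $N$, and $N$ is always large.

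### 2.2 Single-unit distribution

If $u$ in Eq. (6) is replaced by a constant $v$, the stationary solution of the Fokker-Planck equation is [2–4]
$$
\rho_v(x)\propto\sigma(x)^{-(\kappa+1)}\exp\Big[\frac{2v}{\alpha\beta}\tan^{-1}\frac{\alpha x}\beta\Big]. \tag{8}
$$
In particular, $\rho_0$ is the centered $q_*$-Gaussian with $q_*=1+2/(\kappa+1)$. Note that $\kappa<2$ means $q_*>5/3$.

A nonzero $v$ strictly increases the entropy. To see this, put $b=(\kappa+1)/2$ and $\ell=v/\alpha\beta$. Cauchy's beta integral and the product formula for the gamma function give
$$
\frac{\int_{-\pi/2}^{\pi/2}\cos^{2b-2}\theta\;e^{2\ell\theta}d\theta}{\int_{-\pi/2}^{\pi/2}\cos^{2b-2}\theta\;d\theta}=\frac{\Gamma(b)^2}{|\Gamma(b+i\ell)|^2}=\prod_{n\ge0}\Big[1+\frac{\ell^2}{(b+n)^2}\Big].
$$
We apply this with $(b,\ell)$ and with $(qb,q\ell)$. We also use
$$
\ln\Big[1+\frac{\ell^2}{(b+t)^2}\Big]=\int_0^\infty e^{-ts}\Omega(s)\,ds,\qquad \Omega(s)=\frac2se^{-bs}(1-\cos\ell s).
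$$
The result is
$$
R_q(\rho_v)-R_q(\rho_0)=q'\int_0^\infty\Omega(s)\Big[\frac1{1-e^{-s}}-\frac1{q(1-e^{-s/q})}\Big]ds, \tag{9}
$$
$$
R_1(\rho_v)-R_1(\rho_0)=\int_0^\infty\Omega(s)\,\frac{1-(1+s)e^{-s}}{(1-e^{-s})^2}\,ds. \tag{10}
$$
Both are positive for $v\ne0$, because $q(1-e^{-s/q})$ has a positive derivative in $q$.

Let $\rho_v^T(y,\cdot)$ be the density at time $T$ of such a unit started from $y$. Let $n_V$ denote the centered Gaussian density with variance, or covariance matrix, $V$. Solving the linear equation gives
$$
\rho_v^T(y,x)=E\,n_{D_T}\Big(x-y\varphi(T)-v\int_0^T\varphi\,ds\Big),\qquad D_T=\beta^2\int_0^T\varphi^2ds,
$$
where $\varphi$ is distributed as $\varphi_1$. In particular $\rho_0=E\,n_{D_\infty}$. For $T\ge1$ we have $D_T\ge D_1$, and $ED_1^{-1/2}<\infty$. Dominated convergence then gives, for $1\le r\le\infty$,
$$
\|\rho_v^T(y,\cdot)\|_r\le C,\qquad \|\rho_v^T(y,\cdot)-\rho_v\|_r\to0\quad(T\to\infty). \tag{11}
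$$
The bound is uniform in $y$ and $T\ge1$, and the convergence is locally uniform in $y$. Since $a'>0$, we also have $\int\langle x\rangle\rho_v^T(y,x)dx\le C\langle y\rangle$ uniformly in $T$.

We shall use the following *averaging property*. Suppose that $F_T(y)$ tends locally uniformly to a constant $F_\infty$, and that $F_T(y)\ge-C(1+\ln\langle y\rangle)$ uniformly for large $T$. Then, given $K$ and $\varepsilon>0$, every large $T$ satisfies
$$
\frac1N\sum_iF_T(y_i)\ge F_\infty-\varepsilon\qquad\text{for all $N$ and all $y$ with } A(y)\le K. \tag{12}
$$
Indeed, for large $M$, the units with $|y_i|>M$ lower the average by at most $CK(1+\ln M)/M$.

### 2.3 Comparison with independent units

For $T,\delta>0$, define the set of paths
$$
G_v=\Big\{\int_0^T[I(t)+J\bar x(t)-v]^2dt\le\delta\Big\}.
$$
The first lemma is proved in the Appendix.

**Lemma 1.** *Let $1<\nu<\kappa$.*

*(a) We have $E\sup_{[t,t+1]}\langle x_i\rangle^\nu\le C$ for all $t$. If $\nu\le2$ and $h_i$ are adapted with $|h_i|\le\sigma(x_i)$, then*
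$$
E\sup_{0\le t\le T}\Big|\frac1N\sum_i\int_0^th_i\,d\tilde W_i\Big|^\nu\le CTN^{1-\nu}\qquad(T\ge1), \tag{13}
$$
*with $C$ independent of $T$. Both bounds also hold, at times $t\ge0$, for units that start from $X(0)$ and obey Eq. (6) with $u$ replaced by a bounded adapted process.*

*(b) For constant $I$ and $\nu\le2$, we have $E|\bar x-m|^\nu\le CN^{1-\nu}$. Moreover, $E|x_1-x_1^*|\to0$ for a variable $x_1^*$ with density $\rho_{u_*}$.*

*(c) For constant $I$ there is $K_0$ such that, for all fixed $T$ and $\delta$, the event $G_{u_*}\cap\{A(X(0))\le K_0\}$ fails with probability at most $N^{1-\kappa+o(1)}$.*

Let $P_y$ be the law on $[0,T]$ of the coupled system started from $y$. Let $Q_y^v$ be the law of independent units with input $v$ started from $y$.

**Lemma 2.** *For $r>1$ and every path functional $F\ge0$,*
$$
\big(E_{Q_y^v}[F;G_v]\big)^r\le e^{r'\delta N/2\beta^2}E_{P_y}[F^r]. \tag{14}
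$$
*The same holds with $P_y$ and $Q_y^v$ exchanged.*

*Proof.* By Girsanov's theorem, either law has density $Z=\exp(M-[M]/2)$ with respect to the other, where $M$ is a local martingale with
$$
[M]=\sum_i\int_0^T\frac{(u-v)^2}{\sigma(x_i)^2}dt.
$$
On $G_v$ we have $[M]\le\delta N/\beta^2$. Since $\exp(r'M-r'^2[M]/2)$ has mean at most one,
$$
E[Z^{r'};G_v]\le e^{r'(r'-1)\delta N/2\beta^2}.
$$
Hölder's inequality and $r(r'-1)=r'$ give Eq. (14). ∎

### 2.4 Tsallis entropy

**Theorem 1.** *Assume Eq. (5). For every bounded input $I(\cdot)$, every time $t$ and every $1<q\le\infty$,*
$$
\lim_{N\to\infty}\frac1NR_q(p_N(\cdot,t))=R_q(\rho_0). \tag{15}
$$
*For finite $q$, with $B$ the beta function, this reads*
$$
\lim_{N\to\infty}\big[1-(q-1)S_q^{(N)}(t)\big]^{1/N}=\Big(\frac\beta\alpha\Big)^{1-q}\frac{B\big(\frac12,\frac{q(\kappa+1)-1}2\big)}{B\big(\frac12,\frac\kappa2\big)^q}. \tag{16}
$$

The limit depends neither on the input nor on time. We prove that $\|p_N\|_q^{1/N}\to\|\rho_0\|_q$ by two matching bounds.

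#### 2.4.1 Upper bound on $\|p_N\|_q$

Take $t=0$, and fix $T,L\ge1$. Given $W$, the noise $B$ on $[-T,0]$ contributes to $X(0)$ a centered Gaussian vector, independent of the rest. We compare its covariance $\mathsf C$ with a diagonal matrix.

For $k\in\mathbb R^N$, put $k(s)=\Phi(0,-s)^Tk$. Define $\mathcal Z:\mathbb R^N\to L^2([0,T];\mathbb R^N)$ by $\mathcal Zk=\beta k(\cdot)$. Then $\mathsf C=\mathcal Z^*\mathcal Z$, and $\mathsf C>0$ because $k(0)=k$. Duhamel's formula gives
$$
k_i(s)=\varphi_i(s)k_i+J\int_0^s\frac{\varphi_i(s)}{\varphi_i(s')}\,\bar k(s')\,ds'. \tag{17}
$$
Introduce
$$
\Xi_i^2=\iint_{0<s'<s<T}\frac{\varphi_i(s)^2}{\varphi_i(s')^2}\,ds'ds,\qquad \theta_i=\min\Big(1,\frac L{\Xi_i}\Big),\qquad V_i=\theta_i^2\beta^2\int_0^T\varphi_i^2ds.
$$
The $V_i$ are independent and identically distributed. Let $\mathsf V=\mathrm{diag}(V_i)$ and $\Theta=\mathrm{diag}(\theta_i)$. Let $\mathcal K$ be the integral operator with kernel
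$$
\mathcal K_{ij}(s,s')=\frac JN\,\theta_i\,\frac{\varphi_i(s)}{\varphi_i(s')}\,1_{s'<s}.
$$
Its squared Hilbert-Schmidt norm is $J^2N^{-1}\sum_i\theta_i^2\Xi_i^2\le J^2L^2$, for every realization of $W$. Equation (17) gives
$$
k^T\mathsf Vk=\|(\Theta-\mathcal K)\mathcal Zk\|^2.
$$

Let $\mu_1\ge\dots\ge\mu_N$ be the eigenvalues of $\mathsf C^{-1/2}\mathsf V\mathsf C^{-1/2}$. The map $\mathcal Z\mathsf C^{-1/2}$ is an isometry, and $\|\Theta\|\le1$. Weyl's inequality for singular values therefore gives $\sqrt{\mu_j}\le1+s_j(\mathcal K)$, so that
$$
\prod_{j=1}^N\max(1,\mu_j)^{1/2}\le\exp\sum_{j=1}^Ns_j(\mathcal K)\le e^{JL\sqrt N}. \tag{18}
$$

Choose coordinates in which $\mathsf C$ is the identity and $\mathsf V=\mathrm{diag}(\mu_j)$. Let $\mathsf C_+$ be $\mathrm{diag}(\max(1,\mu_j))$ in these coordinates. Since $\mathsf C_+\ge\mathsf C$, Eq. (18) gives $n_{\mathsf C}\le e^{JL\sqrt N}n_{\mathsf C_+}$. Since $\mathsf C_+\ge\mathsf V$, the density $n_{\mathsf C_+}$ is an average of translates of $n_{\mathsf V}$. Thus there is a random vector $\xi$ such that
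$$
p_N(x)\le e^{JL\sqrt N}\,E\prod_in_{V_i}(x_i-\xi_i). \tag{19}
$$

The shifts $\xi_i$ depend on all the noises, but they can be removed. For any random weight $w\ge0$ and any $f\ge0$, the Hardy-Littlewood rearrangement inequality [12] gives
$$
\int f(x)\,E[w\,n_{V_1}(x-\xi_1)]\,dx\le\int f^*(x)\,E[w\,n_{V_1}(x)]\,dx,
$$
where $f^*$ is the symmetric decreasing rearrangement of $f$. By duality,
$$
\|E[w\,n_{V_1}(\cdot-\xi_1)]\|_q\le\|E[w\,n_{V_1}]\|_q.
$$
Apply this to each coordinate in Eq. (19) in turn, with the other coordinates fixed and $w$ the product of the other factors. The independence of the $V_i$ then yields
$$
\|p_N\|_q\le e^{JL\sqrt N}\,\|E\,n_{V_1}\|_q^N. \tag{20}
$$

Let $N\to\infty$, then $L\to\infty$, and finally $T\to\infty$. The second limit is justified by dominated convergence, since $V_1^{-1/2}\le(1+\Xi_1)D_T^{-1/2}$ is integrable. The third is Eq. (11). We obtain $\limsup\|p_N\|_q^{1/N}\le\|\rho_0\|_q$.

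#### 2.4.2 Lower bound on $\|p_N\|_q$

We show that unit 1 can cancel the total input at a subexponential cost.

Fix $\varepsilon>0$. Choose a bounded continuous function $f\ge c\langle x\rangle^{-2}$ with $\|f\|_{q'}\le1$ and $\int f\rho_0>e^{-\varepsilon}\|\rho_0\|_q$. Choose $r>1$ so close to one that also
$$
\Big(\int f^{1/r}\rho_0\Big)^r>e^{-\varepsilon}\|\rho_0\|_q,
$$
and set $\delta=2\beta^2\varepsilon/r'$. Shift time so that the system is observed at time $T$. By Lemma 1(a), there is $K$, independent of $T$, such that $y=X(0)$ satisfies $A(y)\le K$ and $|y_1|\le K$ with probability at least $1/2$. Fix such a $y$.

**Units $2,\dots,N$.** Under $Q_y^0$ we can write $x_i(t)=y_i\hat\varphi_i(t)+\psi_i(t)$, with independent, identically distributed pairs of continuous processes $(\hat\varphi_i,\psi_i)$. Choose a compact, convex, symmetric set $\mathcal C\subset C[0,T]$ containing both members of a pair with probability at least $1-1/T$. Put
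$$
Z_T(y_i)=E\big[f^{1/r}(x_i(T));\ \hat\varphi_i,\psi_i\in\mathcal C\big].
$$
By Eq. (11), $Z_T\to\int f^{1/r}\rho_0$ locally uniformly. The first-moment bound following Eq. (11) gives $Z_T(y_i)\ge c\langle y_i\rangle^{-2}$ for $T\ge4$. By Eq. (12), we can fix $T$ so that
$$
\prod_{i\ge2}Z_T(y_i)^r\ge\big(e^{-2\varepsilon}\|\rho_0\|_q\big)^{N-1}. \tag{21}
$$

When all these pairs lie in $\mathcal C$, the path $z=N^{-1}\sum_{i\ge2}x_i$ lies in $(K+1)\mathcal C$. Hence $-z-I/J$ lies in a compact subset of $L^2[0,T]$ that does not depend on $N$. Cover this subset by finitely many balls of radius $\sqrt\delta/2J$, centered at step functions $h$ without zeros.

**Unit 1.** For each such $h$, and a suitable constant $C_1$, we claim that
$$
Q_y^0\Big(\|x_1/N-h\|_{L^2}\le\frac{\sqrt\delta}{2J},\ |x_1(T)|\le C_1N\Big)\ge e^{-C\ln^2N}. \tag{22}
$$
In the variables $\eta_i=\alpha^{-1}\sinh^{-1}(\alpha x_i/\beta)$, Eq. (6) becomes
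$$
d\eta_i=\frac{u-ax_i}{\sigma(x_i)}\,dt+d\tilde W_i. \tag{23}
$$
Under $Q_y^0$, $u$ is replaced by zero and the drift is bounded. Take a piecewise linear path that starts at $\eta_1(0)$ and equals $\alpha^{-1}\sinh^{-1}(\alpha Nh/\beta)$, except on short intervals of fixed length after time $0$ and after the jumps of $h$. Its slope is $O(\ln N)$. By Girsanov's theorem, $\eta_1$ stays within a fixed distance $d\le1$ of this path with probability at least $e^{-C\ln^2N}$. On that event $|x_1|\le C_1N$ throughout, and $x_1/N=h+O(d)$ outside the short intervals. Taking $d$ and the intervals small proves Eq. (22).

Now let $F=1_{\{|x_1(T)|\le C_1N\}}\prod_{i\ge2}f^{1/r}(x_i(T))$. Unit 1 is independent of the others under $Q_y^0$, so
$$
E_{Q_y^0}[F;G_0]\ge e^{-C\ln^2N}\prod_{i\ge2}Z_T(y_i).
$$
Hölder's inequality, Lemma 2 and Eq. (21) give
$$
(2C_1N)^{1/q'}\|p_N\|_q\ge E[F^r]\ge\tfrac12\,e^{-\varepsilon N-C\ln^2N}\big(e^{-2\varepsilon}\|\rho_0\|_q\big)^{N-1}.
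$$
Since $\varepsilon$ is arbitrary, Theorem 1 follows. ∎

### 2.5 Transition near $q=1$

Let $I\neq0$ be constant, and put $H_0=R_1(\rho_0)$ and $H_*=R_1(\rho_{u_*})$. The difference $H_*-H_0>0$ is given by Eq. (10).

**Theorem 2.** *Assume Eq. (5), and let $I\ne0$ be constant. Suppose that $q_N\ge1$, $q_N\to1$ and $(q_N-1)N/\ln N\to\zeta\in[0,\infty]$. Then*
$$
\lim_{N\to\infty}\frac1NR_{q_N}(p_N)=\min\Big\{H_*,\ H_0+\frac{\kappa-1}\zeta\Big\}. \tag{24}
$$
*In particular, the Shannon entropy per unit tends to $H_*$, and the limit has a kink at*
$$
\zeta_c=\frac{\kappa-1}{H_*-H_0}. \tag{25}
$$

#### 2.5.1 Probability of screening

On this scale the estimate (22) is too crude. The next lemma gives the exact exponent, matching Lemma 1(c). Its proof uses the exponential change of measure familiar from the study of Kesten-type tails [13].

**Lemma 3.** *For constant $I\neq0$ there is $K$ such that, for all fixed $T$ and $\delta$,*
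$$
P\big(G_0\cap\{A(X(0))\le K\}\big)\ge N^{1-\kappa-o(1)}.
$$

*Proof.* By symmetry, let $I>0$. Put $\xi=x_1/N$ and $z=\bar x-\xi$. Then
$$
dz=[-\gamma(z-m)+J\xi-u/N]\,dt+dM,\qquad dM=\frac1N\sum_{i\ge2}\sigma(x_i)\,d\tilde W_i. \tag{26}
$$
Without the terms $u/N$ and $dM$, this equation is solved by
$$
z^*(t)=me^{-a't},\qquad \xi^*(t)=-I/J-z^*(t),
$$
and the total input of this solution is zero. We steer unit 1 toward $\xi^*$.

Let $\xi_0=I/J+m$ and $U=I+J[m+5+(\xi_0+1)(1+J/\gamma)]$. From time $0$ on, replace $u$ by its truncation $\hat u$ to $[-U,U]$. We shall check that the truncation is inactive on the event that we construct. With $\phi(t)=\exp\{-at+\alpha[W_1(t)-W_1(0)]\}$, we have
$$
x_1(t)=\phi(t)\Big[x_1(0)+\int_0^t\phi^{-1}(\hat u\,ds+\beta\,dB_1)\Big]. \tag{27}
$$

Fix $0<\varepsilon<\min(1,I/J)$ and put $T_N=(2/a)\ln N$. Let $\tau$ be the smaller of $T_N$ and the first time at which $\xi=-\varepsilon$. Since $\phi^\kappa$ is an exponential martingale, $d\tilde P=\phi(\tau)^\kappa dP$ defines a probability measure. Under $\tilde P$ we have $\phi(t)=e^{at+\alpha w(t)}$ for $t\le\tau$, where $w$ is a Brownian motion. The other noises and $X(0)$ keep their laws. We define three events.

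*Growth.* Let $E_1$ be the event that $\tau<T_N$, that $-\varepsilon\le\xi\le0$ on $[0,\tau]$, and that $\phi(\tau)\le N$. Choose $R\ge1$ so that
$$
U\int_0^\infty e^{-as-\alpha w}ds+\beta\sup_t\Big|\int_0^te^{-as-\alpha w}dB_1\Big|\le R
$$
with $\tilde P$-probability at least $1/2$. Independently of this, $x_1(0)\in[-3R,-2R]$ with probability at least $c$, by Lemma 1(b). When both hold, the bracket in Eq. (27) stays in $[-4R,-R]$ up to time $\tau$. Also $e^{aT_N+\alpha w(T_N)}\ge N$ with probability tending to one. These three conditions imply $E_1$, so $\tilde P(E_1)\ge c$.

*Steering.* Choose a continuous function $\xi^\circ:[0,T+1]\to[-\xi_0,-\varepsilon]$ with $\xi^\circ(0)=-\varepsilon$ and $\|\xi^\circ-\xi^*\|_{L^2}\le\varepsilon$. Let $E_2$ be the event
$$
|\varepsilon\phi(\tau+t)/\phi(\tau)+\xi^\circ(t)|\le\varepsilon/4\qquad(0\le t\le T+1).
$$
It is independent of the history up to $\tau$. Its probability is positive and does not depend on $N$.

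*Small errors.* Let $E_3$ be the event that all of the following hold:

- $|z(0)-m|\le\varepsilon$ and $A(X(0))\le K_0$;
- the martingale parts of $z$ and of $A'=N^{-1}\sum_{i\ge2}\langle x_i\rangle$ are bounded by $\varepsilon$ on $[0,T_N+T+1]$;
- $|\xi(\tau+t)-\xi(\tau)\phi(\tau+t)/\phi(\tau)|\le\varepsilon/4$ for $0\le t\le T+1$.

Lemma 1 and Eq. (27), restarted at $\tau$, give $\tilde P(E_3)\to1$. Consequently $\tilde P(E_1\cap E_2\cap E_3)\ge c$. Since $\phi(\tau)\le N$ on $E_1$,
$$
P(E_1\cap E_2\cap E_3)\ge cN^{-\kappa}. \tag{28}
$$

On this intersection, $|\xi|\le\xi_0+1$ up to time $\tau+T+1$. As long as $|u|\le U$, Eq. (26) gives $|z-m|\le4\varepsilon+J(\xi_0+1)/\gamma$, and hence $|u|\le U-J$. Thus the truncation is never active during this period. The drift of $A'$ is at most $-a'A'+U+C$, so $A\le K$ during the same period, with $K$ independent of $T$ and $\varepsilon$.

Equation (26) also gives $|z(\tau)-m|\le C\varepsilon$. After time $\tau$ we have $|\xi(\tau+t)-\xi^\circ(t)|\le\varepsilon/2$. Therefore $|z(\tau+t)-z^*(t)|\le C_T\varepsilon$, and
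$$
\int_\tau^{\tau+T+1}u^2dt\le C_T\varepsilon^2\le\delta
$$
if $\varepsilon$ is small. Define
$$
F_i(n)=\Big\{\int_n^{n+T}u^2dt\le\delta,\ \ A(X(n))\le K,\ \ |x_i(n)|\ge\frac{\varepsilon N}2\Big\}.
$$
We have shown that $F_1(n)$ occurs for $n=\lceil\tau\rceil\le T_N+1$. By stationarity and Eq. (28), $P(F_1(0))\ge cN^{-\kappa}/\ln N$. The $N$ events $F_i(0)$ have equal probabilities, and at most $2K/\varepsilon$ of them can occur together. Their union therefore has probability at least $cN^{1-\kappa}/\ln N$. ∎

#### 2.5.2 Proof of Theorem 2

For a density $p$ and a set $\mathcal A$ of volume $|\mathcal A|$, Hölder's inequality reads
$$
\int_{\mathcal A}p\le\exp\{[\ln|\mathcal A|-R_r(p)]/r'\}\qquad(r>1). \tag{29}
$$
First let $q=1+\zeta\ln N/N$ with $0<\zeta<\infty$, and fix $\varepsilon>0$.

**Lower bound on $R_q$.** Put $\Lambda=-N^{-1}\ln p_N(X(T))$, so that $c_q^{(N)}=E[N^{-\zeta\Lambda}]$. The set $\mathcal A_h=\{p_N\ge e^{-Nh}\}$ has volume at most $e^{Nh}$. Theorem 1 at order $\infty$ gives $\Lambda\ge-C$. Theorem 1 and Eq. (29), at a fixed order $r$ near one, give
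$$
P(\Lambda\le H_0-\varepsilon)\le e^{-cN}.
$$

Next choose $r>1$ with $R_r(\rho_{u_*})>H_*-\varepsilon/4$. By Eqs. (11) and (12), for large $T$ and $A(y)\le K_0$,
$$
\sum_iR_r\big(\rho_{u_*}^T(y_i,\cdot)\big)\ge N(H_*-\varepsilon/2).
$$
Equation (29) then gives $Q_y^{u_*}(X(T)\in\mathcal A_{H_*-\varepsilon})\le e^{-\varepsilon N/2r'}$. Apply Lemma 2 with exponent 2 and a small $\delta$. It shows that $P_y(X(T)\in\mathcal A_{H_*-\varepsilon},\,G_{u_*})\le e^{-cN}$. By Lemma 1(c),
$$
P(\Lambda\le H_*-\varepsilon)\le N^{1-\kappa+o(1)}.
$$
Combining the three estimates on $\Lambda$, we get
$$
c_q^{(N)}\le N^{-\zeta(H_*-\varepsilon)}+N^{1-\kappa-\zeta(H_0-\varepsilon)+o(1)}+N^Ce^{-cN}.
$$
Since $R_q/N=-\ln c_q^{(N)}/(\zeta\ln N)$, this is the lower bound in Eq. (24).

**Upper bound on $R_q$.** The function $\ln\rho_{u_*}$ is Lipschitz. Gibbs' inequality and Lemma 1(b) give
$$
R_q(p_N)\le R_1(p_N)\le-NE[\ln\rho_{u_*}(x_1)]=N[H_*+o(1)]. \tag{30}
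$$

For the other branch, let $\mathcal A=\{\prod_i\rho_0(x_i)\ge e^{-N(H_0+\varepsilon)}\}$, whose volume is at most $e^{N(H_0+\varepsilon)}$. Choose $s>0$ so small that $s(\kappa+1)\le1/2$ and $\ln\int\rho_0^{1-s}\le s(H_0+\varepsilon/4)$. Then $\rho_0^{-s}\le C\langle x\rangle^{1/2}$, so Eq. (12) applies to
$$
F_T(y)=-\ln\int\rho_0(x)^{-s}\rho_0^T(y,x)\,dx.
$$
Take $K$ from Lemma 3 and $T$ large. Markov's inequality gives
$$
Q_y^0(X(T)\notin\mathcal A)\le e^{-s\varepsilon N/2}\qquad\text{for }A(y)\le K.
$$
For small $\delta$, Lemma 2 gives $P_y(X(T)\notin\mathcal A,\,G_0)\le e^{-cN}$. Lemma 3 then yields $\int_{\mathcal A}p_N\ge N^{1-\kappa-o(1)}$. Equation (29) with $r=q$ and $q'=1+N/(\zeta\ln N)$ gives
$$
\frac1NR_q(p_N)\le H_0+\varepsilon+\frac{\kappa-1}\zeta+o(1).
$$

This proves Eq. (24) for $q=1+\zeta\ln N/N$. General sequences follow by monotonicity in $q$, using also Eq. (30) when $\zeta=0$ and Theorem 1 when $\zeta=\infty$. ∎

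### 2.6 Fisher information entropy

Let $g^{(N)}$ be the Fisher information (3) of the stationary density $p_N$ on the constant input $I$. That is, $g^{(N)}=E[\omega(X)^2]$, where the score $\omega$ is defined by $\partial_IE f(X)=E[f(X)\omega(X)]$ for bounded $f$ with bounded continuous gradient. The proof below shows that $\omega$ exists.

**Theorem 3.** *Assume Eq. (5), and let $I$ be constant. If $\kappa\ge2$, that is, $q_*\le5/3$, then $g^{(N)}=N^{1+o(1)}$. If $\kappa<2$, then*
$$
N^{2-2/\kappa-o(1)}\le g^{(N)}\le CN^{1-(2-\kappa)/(5\kappa)}\ln^2N. \tag{31}
$$

#### 2.6.1 Reduction to a unit pulse

For integers $k\ge0$, put
$$
Y_k(t)=\int_{-k-1}^{-k}\Phi(t,s)\mathbf 1\,ds\qquad(t\ge-k).
$$
Then $\partial_IX(0)=\sum_kY_k(0)$ in $L^1$. A pulse added to the input on $[-k-1,-k]$ amounts to a shift of $B$. Hence $E[\nabla f(X(0))\cdot Y_k(0)]=E[f(X(0))\,\omega_k]$, where
$$
\omega_k=\beta^{-1}E\Big[\sum_i\{B_i(-k)-B_i(-k-1)\}\ \Big|\ X(0)\Big].
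$$
With norms taken in the probability space, $\|\omega_k\|_4\le C\sqrt N$. The transition semigroup is a contraction on $L^2(p_N)$, so $\|\omega_k\|_2\le\|\omega_0\|_2$.

For $k\ge1$ we have $Y_k(0)=\int_{-1}^0\Phi(0,t)Y_k(t)\,dt$. Gaussian integration by parts, given $W$, shows that also
$$
\omega_k=\beta^{-1}E\Big[\int_{-1}^0Y_k\cdot dB\ \Big|\ X(0)\Big].
$$
The process $y=\mathbf 1^TY_k$ dominates $|Y_k|$. It has drift $-\gamma y$ and quadratic variation rate at most $\alpha^2y^2$. Therefore
$$
\|\omega_k\|_1\le CE\sup_{[-1,0]}y\le CE[y(-1)]\le CNe^{-\gamma k}.
$$
Interpolation between $L^1$ and $L^4$ gives $\|\omega_k\|_2\le CN^{2/3}e^{-\gamma k/3}$. Thus $\omega=\sum_k\omega_k$ converges in $L^2$, and
$$
g^{(N)}\le C\big(1+\|\omega_0\|_2^2\ln^2N\big)\le CN\ln^2N. \tag{32}
$$

#### 2.6.2 Lower bound

Take $1<\nu<\kappa$ with $\nu\le2$. By Lemma 1(b), $|\bar x-m|\le d$ with probability at least $1/2$, where $d=CN^{1/\nu-1}$. Moreover,
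$$
\partial_I\bar x\ge\frac1N\sum_i\int_0^1\varphi_i\,ds,
$$
which is positive and exceeds a constant $c$ with probability tending to one. For $f=\tanh[(\bar x-m)/d]$ we obtain
$$
\sqrt{g^{(N)}}\ge\partial_IEf\ge c/d.
$$
Hence $g^{(N)}\ge cN^{2-2/\nu}$. Together with Eq. (32), this proves everything except the upper bound in Eq. (31).

#### 2.6.3 Screening of the pulse for $\kappa<2$

Put $\tau=N^{-(2-\kappa)/(5\kappa)}$. By Eq. (32), it suffices to prove that $\|\omega_0\|_2^2\le CN\tau$.

Place the pulse on $[0,1]$, with height $\theta$, and let $p^\theta$ be the resulting density at time 1. Write $D$ for the Kullback-Leibler divergence. For bounded $f$ we have
$$
D(p_N\|p^\theta)\ge\theta\int fp_N-\ln\int e^{\theta f}p^\theta.
$$
Expanding to second order and optimizing over $f$ gives
$$
\|\omega_0\|_2^2\le\liminf_{\theta\to0}\,2\theta^{-2}D(p_N\|p^\theta). \tag{33}
$$

Let $\eta$ be the stationary process of Eq. (23), and let $b^\theta$ be the drift there when the input is $I+\theta$. Let $h(t)\in\mathbb R^N$ be adapted and uniformly Lipschitz, with $h(0)=h(1)=0$. The process $\eta+\theta h$ has the same end points as $\eta$. It obeys the equation with drift $b^\theta$, up to the additional drift
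$$
\Delta^\theta=\theta\dot h+b^0(\eta)-b^\theta(\eta+\theta h).
$$
Girsanov's theorem and the data-processing inequality give $2D(p_N\|p^\theta)\le E\int_0^1|\Delta^\theta|^2dt$.

Write $\sigma_i=\sigma(x_i)$ and $\boldsymbol\sigma=(\sigma_i)$. Then
$$
\frac d{d\theta}b_i^\theta(\eta+\theta h)\Big|_{\theta=0}=\frac{u_1}{\sigma_i}-\Big[a+\frac{\alpha^2x_i(u-ax_i)}{\sigma_i^2}\Big]h_i,\qquad u_1=1+\frac JN\,\boldsymbol\sigma\cdot h.
$$
Here $u_1$ is the change of the total input, and the bracket is bounded by $CA$. For fixed $N$ and $|\theta|\le1$, $|\Delta^\theta/\theta|$ is at most a constant times $1+A|h|$. This is square integrable for the $h$ chosen below. Dominated convergence in Eq. (33) therefore gives
$$
\|\omega_0\|_2^2\le C\,E\int_0^1\big(|\dot h|^2+A^2|h|^2+Nu_1^2\big)\,dt. \tag{34}
$$

We make $u_1$ small by moving mainly the large units. Call a time $s$ *good* if $A(X(s))\le1/\tau$ and $|\boldsymbol\sigma(s)|^2\ge N\tau^{-3}$. Given $W$, the variable $x_i(0)$ is Gaussian with variance at least $D^{(i)}=\beta^2\int_0^\infty\varphi_i^2ds$. By Dufresne's identity [14], the variables $\beta^2/(2\alpha^2D^{(i)})$ are independent standard gamma variables of shape $\kappa/2$. Hence $E[(\max_iD^{(i)})^{-1/2}]\le CN^{-1/\kappa}$. Using the unit with the largest $D^{(i)}$, and the bound $EA\le C$, we find
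$$
P(s\text{ is not good})\le C\tau+C(N\tau^{-3})^{1/2}N^{-1/\kappa}\le C\tau. \tag{35}
$$

Set
$$
e(s)=-\frac NJ\,\frac{\boldsymbol\sigma(s)}{|\boldsymbol\sigma(s)|^2}\,1_{\{s\text{ good}\}},\qquad h(t)=\frac{\chi(t)}\tau\int_{t-\tau}^te(s)\,ds,
$$
where $\chi(t)=\min\{1,t/\tau,(1-t)/\tau\}$. We bound the three terms in Eq. (34).

First, $|e|^2\le CN\tau^3$, so $|\dot h|^2\le CN\tau$.

For the other two terms, Itô's formula and Gronwall's inequality give, for $0\le t-s\le\tau$,
$$
E[A(X(t))^2\mid X(s)]\le CA(X(s))^2,\qquad E\big[|\boldsymbol\sigma(t)-\boldsymbol\sigma(s)|^2\mid X(s)\big]\le C\tau|\boldsymbol\sigma(s)|^2. \tag{36}
$$
The first bound holds because the drift of $A^2$ is at most $CA^2$. The second holds because $\sigma$ is Lipschitz, while the drift of Eq. (6) and its noise matrix have Euclidean and Hilbert-Schmidt norms at most $C|\boldsymbol\sigma|$.

The first bound in Eq. (36) gives $E[A^2|h|^2]\le C\tau^{-2}N\tau^3=CN\tau$. Finally,
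$$
|u_1(t)|\le1-\chi(t)+\frac1\tau\int_{t-\tau}^t\Big[1_{\{s\text{ not good}\}}+\frac{|\boldsymbol\sigma(t)-\boldsymbol\sigma(s)|}{|\boldsymbol\sigma(s)|}\Big]ds.
$$
By Eqs. (35) and (36), $E\int_0^1u_1^2dt\le C\tau$. Thus $\|\omega_0\|_2^2\le CN\tau$, which completes the proof of Theorem 3. ∎

## 3 Discussion

### 3.1 Mean-field and maximum-entropy methods

In Ref. [2] the total input is fixed by $v=I+J\mu_q$, where $\mu_q$ is the escort mean of $\rho_v$. The ordinary closure gives $v=u_*$. For $I\ne0$, neither closure admits $v=0$. By Eq. (9) and Theorem 1, both underestimate $c_q^{(N)}$ by a factor exponential in $N$, for every $q>1$. This happens even though the distribution of a single unit converges to $\rho_{u_*}$ [Lemma 1(b)]. At $J=0$ the product form is exact, so the limits $J\to0$ and $N\to\infty$ do not commute.

Hasegawa also pointed out a discrepancy between two methods. The maximum-entropy method gives a symmetric $q$-Gaussian whose entropy is independent of its mean, whereas the Fokker-Planck equation gives the skewed density (8). Our theorems assign a role to each. The skewed density determines the Shannon entropy per unit. The symmetric density, with index $q_*$ and escort variance $\beta^2/2a$, determines the entropy per unit at every fixed order $q>1$.

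### 3.2 Related mechanisms

The sensitivity of Rényi entropies and escort averages to small changes of a distribution is well known [15, 16]. Rare states control higher Rényi entropies in quantum dynamics [17], where competition between two sectors can also produce a first-order transition in the order [18]. It is likewise known that a large deviation of a sum may be realized by a single condensed variable [19]. In the present model, the condensate acts back on all the other units and changes their distribution. Equation (20) shows that no other rare event contributes more to $c_q^{(N)}$ at exponential order.

The lower exponent in Eq. (31) corresponds to the anomalous mean-field noise discussed in Ref. [8]. The upper bound says that observing all $N$ units, rather than only their mean, does not restore an information of order $N$. Fluctuations that imitate a change of the signal are known to limit information in neural populations [20]. Here such fluctuations are generated by independent noises through the coupling.

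### 3.3 Remaining problems

We have not determined the exponent of $g^{(N)}$ for $\kappa<2$, or the size of the $o(N)$ correction in Theorem 1. Our results are asymptotic and make no numerical prediction for a given moderate $N$. Orders $q<1$, nonlinear forces and the range $\lambda\le\alpha^2/2$ are not covered.

## 4 Conclusion

For the coupled linear Langevin model with $\alpha,\beta,J>0$ and $\lambda>\alpha^2/2$, we have proved the following.

(i) For every fixed $q>1$, the exponential rate of $1-(q-1)S_q^{(N)}$ is that of independent centered $q_*$-Gaussian units. It responds neither to a constant input nor to a bounded time-dependent signal.

(ii) For a constant nonzero input, the Shannon entropy per unit tends to the ordinary mean-field value $H_*$, which is strictly larger than the $q\downarrow1$ limit $H_0$ of Eq. (15). The transition occurs at $q-1\sim(\kappa-1)\ln N/[(H_*-H_0)N]$.

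(iii) The stationary Fisher information on a constant input is $N^{1+o(1)}$ if and only if $q_*\le5/3$.

## Appendix: Moment estimates

We prove Lemma 1. Let $\mathcal L$ be the generator of Eq. (6), and put $A_\nu=N^{-1}\sum_i\langle x_i\rangle^\nu$.

**Part (a).** Since $\nu\alpha^2/2<a$, Itô's formula and Young's inequality give
$$
\mathcal L\langle x_i\rangle^\nu\le-c\langle x_i\rangle^\nu+C(1+|u|^\nu). \tag{A1}
$$
Also $\mathcal L\langle x_i\rangle\le-a'\langle x_i\rangle+|u|+C$. Using $|u|\le C+JA$ and $a'-J=\gamma$, we obtain
$$
\mathcal LA\le-\gamma(A-K_1) \tag{A2}
$$
for a constant $K_1$. The quadratic variation rates of $A$ and $\bar x$ are at most $CN^{-2}\sum_i\langle x_i\rangle^2$. Furthermore,
$$
A^{\nu-2}N^{-2}\sum_i\langle x_i\rangle^2\le N^{-\min(1,\nu-1)}A_\nu.
$$
This follows from $\max_i\langle x_i\rangle\le NA$ when $\nu\le2$, and from Jensen's inequality when $\nu\ge2$. Hence
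$$
\mathcal LA_\nu\le-cA_\nu+CA^\nu,\qquad \mathcal LA^\nu\le-cA^\nu+C+o(1)A_\nu.
$$
For a large fixed $M$ and all large $N$, the function $V=A_\nu+MA^\nu$ therefore satisfies $\mathcal LV\le-cV+C$. Start the system from zero in the remote past. Fatou's lemma and exchangeability give $E\langle x_i(t)\rangle^\nu\le C$ and $E|u(t)|^\nu\le C$. When $u$ is replaced by a bounded process, the moment bound follows directly from Eq. (A1).

Let $\Sigma=\sup_{[t,t+1]}\langle x_i\rangle^\nu$. By the Burkholder-Davis-Gundy inequality, the martingale part of $\langle x_i\rangle^\nu$ has expected supremum at most
$$
CE\Big(\Sigma\int_t^{t+1}\langle x_i\rangle^\nu ds\Big)^{1/2}\le\tfrac12E\Sigma+C.
$$
After localization this gives $E\Sigma\le C$. Equation (13) follows from the same inequality and the subadditivity of $s\mapsto s^{\nu/2}$, applied over units and over unit time intervals.

**Part (b).** In the stationary state,
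$$
\bar x(0)-m=\frac1N\sum_i\int_{-\infty}^0e^{\gamma s}\sigma(x_i)\,d\tilde W_i.
$$
Split the integral into unit intervals and apply Eq. (13) and Minkowski's inequality. This gives the first claim.

Let $x_1^*$ be the stationary single-unit solution with input $u_*$, driven by $W_1$ and $B_1$. Then
$$
x_1(0)-x_1^*(0)=J\int_0^\infty\varphi_1(s)[\bar x(-s)-m]\,ds.
$$
The two factors in the integrand are independent, and $E\varphi_1(s)=e^{-a's}$. Hence $E|x_1-x_1^*|\le(J/a')E|\bar x-m|\to0$.

**Part (c).** Fix $0<\epsilon<1$, and put $T_N=(3/\gamma)\ln N$. Let $\tau$ be the first time $t\ge-T_N$ at which $\max_i\langle x_i\rangle\ge N^{1-\epsilon}$. By part (a),
$$
P(\tau\le T)\le CN^{1-\nu(1-\epsilon)}\ln N. \tag{A3}
$$
Before time $\tau$, the quadratic variation rates of $\bar x$ and $A$ are at most $CN^{-\epsilon}A$. For an integer $r\ge2$, let
$$
\Psi=(\bar x-m)^{2r}+(A-K_1)_+^{2r}.
$$
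Use Eq. (A2), the bound $A\le K_1+\Psi^{1/2r}$ and Young's inequality. Before time $\tau$ they give
$$
\mathcal L\Psi\le-2r\gamma\Psi+C_rN^{-\epsilon}A\Psi^{1-1/r}\le-r\gamma\Psi+C_rN^{-r\epsilon}.
$$
On $\{\tau>-T_N\}$ we have $\Psi(-T_N)\le C_rN^{2r}$. Applying Itô's formula to $e^{r\gamma t}\Psi$, stopped at $\tau$, we get
$$
E[\Psi(t);t<\tau]\le C_r\big(N^{-r}+N^{-r\epsilon}\big)\qquad(0\le t\le T).
$$
Put $K_0=K_1+1$. By Markov's and Jensen's inequalities, the probability that $\tau>T$ while $G_{u_*}\cap\{A(X(0))\le K_0\}$ fails is $O(N^{-r\epsilon})$. Add Eq. (A3), choose $\nu$ close to $\kappa$ and $\epsilon$ small, and then choose $r$ large. This proves part (c). ∎
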